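# Minimal Abstractions without a Depth Limit

Claude

*Autonomous unpublished manuscript*

## Abstract

A $k$-limited analysis remembers only the $k$ newest sites of each context. Searches for a minimal abstraction fix a largest $k$ in advance, so they cannot tell whether a query they fail to prove would yield to deeper contexts. We remove the limit and determine how deep one ever has to go.

(i) Consider a monotone call-string analysis that keeps one of $N$ values per context and applies the same rules in every context. Any query it proves at some depth, it proves at depth $N^2\lceil\log_2 N\rceil$. This is tight up to a logarithmic factor. Given the rules as tables, whether some depth works is decidable in polynomial time, and the list of all minimal abstractions is computable.

(ii) For alias queries in $k$-CFA points-to analysis with heap contexts of fixed depth, polynomial call depth suffices when calls are static. With virtual calls, exponential depth is sufficient and sometimes necessary, and provability is EXPTIME-complete.

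(iii) If one allocation site may be refined without limit (together with one call site, for $k$-CFA), no computable depth suffices. No sound terminating analysis of any kind proves all the queries that these sparse abstractions prove.

***Keywords*** context sensitivity, call strings, heap abstractions, minimal abstractions, decidability

## 1. Introduction

Many context-sensitive analyses keep the $k$ newest sites of each call or allocation history and identify the histories that agree on them. When a query is not proven, the usual remedy is to raise $k$. Liang, Tripp and Naik [11] gave every site its own depth and asked how much sensitivity a query really needs. They found that refining very few sites matches the precision of the finest abstraction in their family.

That finest abstraction is set by a constant $k_{\max}$, which is at most 3 in their experiments. Later refinement methods that can declare a query impossible also do so relative to a finite family [22]. The underlying question is about the whole family: is there *any* choice of depths that proves the query, and when can we stop looking?

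Exact interprocedural analysis does not answer this question. Consider:

```
id(x) { if (*) return x; else return id(x); }
u1 = new h1;  u2 = new h2;  r1 = id(u1);  r2 = id(u2);
```

An analysis with untruncated call strings proves that `r1` and `u2` do not alias. No finite $k$ does, because the two recursions eventually share a context. The $k$-limited hierarchy therefore has a limit of its own. The classical bound of Sharir and Pnueli [20] concerns the exact solution and says nothing about this limit.

In this paper, we locate the point at which the hierarchy stops improving. Our main result is a *cutoff theorem* for analyses with finitely many values per context (Section 3). It allows recursion, return flow and non-distributive transfer functions, and its bound is nearly quadratic in the number of values. The infinite family thus has an explicit member that proves everything any member proves.

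The proof characterizes provable queries without mentioning $k$. We use this to decide provability without enumerating contexts, and to compute all minimal abstractions (Section 4). We then turn to points-to analysis (Section 5), where the depth needed is polynomial, exponential or uncomputable, depending on dispatch and on the heap abstraction. The uncomputable case already arises with one refined allocation site, so sparsity gives no protection against it.

## 2. Problem Formulation

### 2.1 Abstractions

An *abstraction* $\mathbf a$ assigns a depth $\mathbf a_s\in\mathbb N$ to each call site and allocation site $s$. Allocation sites have depth at least 1. Abstractions are ordered componentwise.

Strings of sites are written newest first. We write $[\,]$ for the empty string and $u[1..j]$ for the first $\min(j,|u|)$ letters of $u$. As in [11], contexts are extended by
$$\mathrm{ext}(s,c)=(sc)[1..\mathbf a_s].$$
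The context of a full history is given by $\mathrm{ctx}_{\mathbf a}([\,])=[\,]$ and $\mathrm{ctx}_{\mathbf a}(su)=\mathrm{ext}(s,\mathrm{ctx}_{\mathbf a}(u))$. By induction,
$$\mathrm{ctx}_{\mathbf a}(u)=u[1..\lambda],\qquad \lambda=\min\Big(|u|,\ \min_i(\mathbf a_{u_i}+i-1)\Big).\tag{1}$$
It follows that
$$\mathrm{ctx}_{\mathbf a}(\mathrm{ctx}_{\mathbf b}(u))=\mathrm{ctx}_{\mathbf a}(u)\quad\text{whenever }\mathbf a\preceq\mathbf b.\tag{2}$$

### 2.2 Points-to Analysis

We use the flow-insensitive analysis of [11, Figure 4], extended with multiple arguments and return values. It computes the least solution of the following rules, starting from `main` in context $[\,]$.

- In context $c$, the statement `v = new h` makes `v` point to $\mathrm{ext}(h,c)$.
- Copies, loads, stores and accesses to globals impose the usual inclusions. The heap graph and the points-to sets of globals are shared by all contexts.
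- Under $k$-CFA, a call at site $i$ in context $c$ makes its targets reachable in $\mathrm{ext}(i,c)$. Arguments flow in and results flow back.
- Under object sensitivity, a target is reachable in context $o$ for each object $o$ of the receiver, and there `this` points to $o$.

A *static* call has a fixed set of targets, as in [11]. A *virtual* call has the targets selected by the allocation sites of the receiver's objects. In particular, it has none if the receiver points to nothing.

A *query* is a pair of variables of `main`. An abstraction *proves* it if their points-to sets in context $[\,]$ are disjoint, and is *minimal* if no smaller abstraction does. By (2), applying $\mathrm{ctx}_{\mathbf a}$ to contexts and objects turns derivations under $\mathbf b\succeq\mathbf a$ into derivations under $\mathbf a$. Hence refinement never loses a proof. This also holds when $\mathbf b$ has infinite depths.

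### 2.3 Finite-Domain Analyses

Our positive results rest on one property of monotone analyses: the meet of two solutions is a solution.

**Definition 1** (Constraint System). *A constraint system consists of a finite set $\Sigma$ of call sites, a* lookback *$\ell\ge0$, a finite meet-semilattice $L$, a set $L_0\subseteq L$, and a relation $\Delta_w\subseteq L\times L^\Sigma$ for each* type *$w\in\Sigma^{\le\ell}$. The set $L_0$ and all the $\Delta_w$ are closed under componentwise meets.*

*An abstraction $\mathbf a\in\mathbb N^\Sigma$* solves *the system if some map $\sigma$ from its contexts to $L$ satisfies $\sigma([\,])\in L_0$ and, for every context $c$,*
$$\big(\sigma(c),\ (\sigma(\mathrm{ext}(s,c)))_{s\in\Sigma}\big)\in\Delta_{c[1..\ell]}.$$

Write $N=|L|$ and $T=|\Sigma^{\le\ell}|$. The same rules apply in every context when $\ell=0$, and then $T=1$. By *depth $k$* we mean the abstraction whose entries all equal $k$.

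The query is part of the system. A downward-closed condition is closed under meets, and it holds of the least solution exactly when it holds of some solution.

**Example 1** (Monotone Frameworks). Let $\Lambda$ be a finite dataflow lattice whose bottom means "unreached". Assume strict monotone transfer functions and one callee per site. Take $\ell=1$, so that the type identifies the method, and let $L=\Lambda^2$ hold the method's entry and exit values. The relation $\Delta_w$ says that the method's program points have values satisfying the dataflow inequalities and the query. For $k\ge1$, depth $k$ solves this system exactly when the $k$-limited call-string analysis proves the query.

**Example 2** ($k$-CFA with Bounded Heap Depth). Fix allocation depths of at most $\ell+1$. There are then finitely many objects, and $\mathrm{ext}(h,c)$ depends only on $h$ and $c[1..\ell]$. A value is a set of facts: the reachability and points-to facts of one context, together with a copy of the shared facts. The relation $\Delta_w$ imposes the rules of Section 2.2 and equates the shared facts of a context with those of its successors. The set $L_0$ imposes the query and the reachability of `main`. All these conditions are Horn clauses, so they are closed under intersection.

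## 3. A Cutoff for Call Strings

### 3.1 Forgetful Sets

A *state* is a pair $(w,x)$ of a type and a value. It is *initial* if $w=[\,]$ and $x\in L_0$. A *run* from $(w,x)$ is a map $\rho:\Sigma^*\to L$ such that $\rho([\,])=x$ and
$$\big(\rho(v),(\rho(sv))_{s\in\Sigma}\big)\in\Delta_{(vw)[1..\ell]}\quad\text{for all }v.$$
The run *visits* the states $((vw)[1..\ell],\rho(v))$. It *lies in* a set $W$ if it visits only states of $W$, and it is *initial* if it starts at an initial state. Two facts follow directly from the definitions.

- The pointwise meet of runs from states of the same type is a run.
- Depth $k\ge\ell$ solves the system exactly when there is an initial run $\rho$ such that $\rho(u)$ depends only on $u[1..k]$.

Two states of the same type *merge in $W$ within $t$ steps* if they have runs in $W$ that agree on all strings of length at least $t$. Let $R_t(W)$ be the set of such pairs, and let $R(W)=\bigcup_tR_t(W)$.

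**Definition 2** (Forgetful Set). *A set $W$ of states is* forgetful *if it contains an initial state and every pair of its states of the same type, equal or not, belongs to $R(W)$.*

Informally, the analysis can afford to lose the distinction between any two states of $W$, given enough calls in which to do so.

### 3.2 The Cutoff

**Theorem 1** (Cutoff). *For every constraint system, the following are equivalent:*

1. *some depth $k\ge\ell$ solves it;*
2. *it has a forgetful set;*
3. *depth $k^*=\ell+TN(N-1)\lceil\log_2N\rceil$ solves it.*

The main step is from 2 to 3. A pair that merges at all merges within $T\binom N2$ steps. Merging disjoint pairs in parallel halves the number of states, so all states of one type merge within $K=T\binom N2\lceil\log_2N\rceil$ steps. Repeating this every $K$ calls gives a run that forgets its distant past.

This run still needs a clock, because it must know the stack height modulo $K$. A truncated context does not carry that information. We therefore build one run for each of the $K$ settings of the clock and take their meet. The result is still a run, and the clock has disappeared. Appendix A gives the proof.

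The bound $k^*$ does not depend on the query, so one depth serves all queries at once. In Example 1 it is $O(|\Sigma||\Lambda|^4\log|\Lambda|)$.

### 3.3 Tightness

A form of constant propagation already needs quadratic depth.

**Proposition 1.** *For every $N\ge3$, there is a system with $\ell=0$ and $N$ values that is solved by some depth, but by no depth below $\binom{N-1}2$.*

*Proof.* Let $L$ consist of $\bot$ and $N-1$ incomparable constants. Leaving out a top element expresses the query that no context sees two constants. List the two-element sets of constants as $P_1,\dots,P_m$, where $m=\binom{N-1}2$.

For $i<m$, site $s_i$ has a transfer function $\delta_{s_i}$ that maps $P_i$ bijectively to $P_{i+1}$ and everything else to $\bot$. Two further sites $e_1,e_2$ have constant transfer functions, whose values are the two elements of $P_1$. Put $L_0=L$ and $\Delta=\{(x,\bar y):y_s\ge\delta_s(x)\text{ for all }s\}$. This relation is closed under meets because each $\delta_s$ is monotone.

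If $k<m$, the strings $s_{m-1}\cdots s_1e_1$ and $s_{m-1}\cdots s_1e_2$ have the same context. Its value must lie above both elements of $P_m$, which is impossible.

On the other hand, the set of all states is forgetful. Every value has a run, and $\bot$ merges with any value by copying its run below the root. The pair $P_i$ merges by downward induction on $i$. At site $s_i$, if it exists, the pair moves to $P_{i+1}$. At every other site its two images are comparable, and both runs take the larger one. Theorem 1 now gives a solving depth. □

## 4. Computing with the Infinite Family

### 4.1 Deciding Whether Any Depth Works

Running the analysis at depth $k^*$ may involve $|\Sigma|^{k^*}$ contexts. The algorithm LIMIT (Figure 1) searches for a forgetful set instead.

States are compared, and their meets taken, only within one type. We write ${\uparrow}z$ and ${\downarrow}z$ for the states above and below $z$, including $z$. The *tasks* of a set $V$ are its same-type pairs and one extra *start task*. A pair is *feasible in $W$* if it belongs to $R(W)$. The start task is feasible in $W$ if some initial run lies in $W$. Thus $V$ is forgetful exactly when all its tasks are feasible in $V$.

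The algorithm narrows the search from two sides. The set $U$ holds the states that a forgetful set may still use. The set $D$ holds states that must lie below some member of every forgetful set.

```
LIMIT:
  U ← all states;  D ← ∅
  repeat:
    if every task of U∩D is feasible in U∩D: return yes
    choose a task π of U∩D that is not feasible in U∩D
    if π is feasible in U:                                     [grow D]
      find z ∉ D such that π is not feasible in U \ ↑z
      D ← D ∪ ↓z
    else if π = (p,q) and some pair in R(U) is above (p,q):    [shrink U]
      (p',q') ← the least such pair
      U ← { z ∈ U : (z ≥ p ⇒ z ≥ p') and (z ≥ q ⇒ z ≥ q') }
    else: return no
```

Figure 1: Deciding whether some depth solves a constraint system.

A system is *given by tables* if $L$ and $L_0$ are explicit and each $\Delta_w$ is a conjunction of explicitly listed meet-closed relations. The conjunction may use existentially quantified variables that range over explicit semilattices. In Example 1, these variables are the values at program points.

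**Theorem 2** (Properties of LIMIT). *For a system given by tables, LIMIT decides whether some depth $k\ge\ell$ solves it, in time polynomial in $|\Sigma|$, $T$, $N$ and the size of the tables.*

See Appendix A for the proof.

### 4.2 All Minimal Abstractions

Theorem 1 bounds one solving abstraction. A minimal one might compensate for small depths at some sites by much larger depths at others. Such tradeoffs can also be bounded. Define
$$g(M)=M+|\Sigma^{\le M}|\,N(N-1)\lceil\log_2N\rceil .$$

**Theorem 3** (Minimal Abstractions). *Let $M_0=\ell$ and $M_{i+1}=g(M_i)$. Every minimal abstraction that solves a constraint system has all its depths at most $M_{|\Sigma|}$. Hence the list of all minimal abstractions is computable.*

The proof (Appendix A) freezes the values reached through shallow sites and applies Theorem 1 to the other sites. The bound is a tower of exponentials, and we do not claim that it is tight. It does make the question of *where* sensitivity is needed decidable. For example, the list tells us whether refining only a given set of sites can ever prove the query.

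## 5. Site-varying Points-to Analysis

### 5.1 Bounded Heap Depth

**Theorem 4** (Bounded Heap Depth). *Fix $\ell\ge1$. Consider $k$-CFA on programs of size $n$, with allocation depths at most $\ell+1$ and unrestricted call depths. Call a query* provable *if some such abstraction proves it.*

1. *If all calls are static, every provable query is proven with call depth $n^{O(\ell)}$.*
2. *With virtual calls, every provable query is proven with call depth $2^{n^{O(\ell)}}$. Some provable queries need call depth $2^{n^{\Omega(1)}}$, and deciding provability is EXPTIME-complete.*
3. *In both cases, the list of all minimal abstractions is computable.*

Example 2 gives the exponential upper bounds. For static calls, fixing the shared facts leaves clauses with at most two literals, and pairs then merge in polynomially many steps. See Appendix A for the proof.

### 5.2 One Unbounded Allocation Site

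Unbounded object names fall outside Definition 1. The next theorem shows that they must. It uses only the core language of [11], with static calls, one argument and no return values.

**Theorem 5** (Unbounded Heap Depth). *From a deterministic two-counter machine one can compute a program, with two allocation sites and two call sites, and a query, with the following properties.*

1. *If the machine accepts, some execution of the program violates the query.*
2. *If it rejects, then for some $k$ the query is proven by object sensitivity with one allocation site at depth $k$. It is also proven by $k$-CFA with that site and one call site at depth $k$. All other sites keep their least depth.*

*Consequently, for either form of sensitivity, it is undecidable whether some abstraction proves a query, and no computable function of the program bounds the depth needed. Every sound analysis that always terminates fails on infinitely many queries proven by the abstractions in item 2.*

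```
main:
  r = new h0;  r.zero = r;  r.start = r
  while (*) { i0: m(r) }
  out = r.acc

m(this):  execute one block, chosen nondeterministically
  { x = new h;  this.up = x;  x.down = this }
  { y = this.up;  i: m(y) }
  for each "p: A++; goto q":   { this.up.q = this.p }
  for each "p: B++; goto q":   { this.q = this.p.up }
  for each "p: if A=0 goto q else A--; goto q'":
        { this.zero.q = this.p }   { this.down.q' = this.p }
  for each "p: if B=0 goto q else B--; goto q'":
        { this.q = this.p.zero }   { this.q' = this.p.down }
```

Figure 2: The program for a two-counter machine. Each control state is a field, and compound accesses use fresh temporaries. The query is (`out`, `r`).

*Proof.* The machine starts in the configuration $(\mathtt{start},0,0)$. It accepts by halting in $(\mathtt{acc},0,0)$ and rejects by halting in another state. The state `acc` has no instruction. No decidable set contains all accepting machines and no rejecting machine. This is the standard inseparability theorem for Turing machines [17], transferred by Minsky's simulation [13].

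The program is shown in Figure 2. It builds a list $o_0,o_1,\dots$ starting at `r`. It represents the configuration $(p,A,B)$ by the heap edge $o_A.p=o_B$.

Suppose the machine accepts. An execution can first build a list longer than every counter value in the computation. To simulate a step from $(p,A,B)$, it enters `m`, recurses $A$ times, and executes the block for that step. This writes the edge of the next configuration. The execution never dereferences null, and it ends with `out` equal to `r`.

Suppose the machine rejects, and choose $k$ above every counter value in its computation. Set $\mathbf a_h=k$, and for $k$-CFA also set $\mathbf a_i=k$. The abstract objects are $o_0=[h_0]$ and, for $1\le j\le k$,
$$o_j=(h^jh_0)[1..k]\ \text{ (object sensitivity)},\qquad o_j=h\,i^{j-1}\ \text{ ($k$-CFA)}.$$
In both cases `m` is analyzed in $k+1$ contexts, and in the $j$-th of them `this` points only to $o_j$. For $j<k$, the field $o_j.\mathtt{up}$ points only to $o_{j+1}$. The field $o_j.\mathtt{down}$ points only to $o_{j-1}$, or to nothing if $j=0$. The only `zero` edge is the loop at $o_0$.

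From the edge of a configuration in the computation, the rules therefore derive only the edge of its successor. No `acc` edge is derived, and the query is proven.

It follows that no decidable set of queries contains all those of item 2 and none of item 1. A decision procedure for provability would give such a set. So would a computable depth bound, by running the analysis at that depth. So would a sound terminating analysis with finitely many failures, after adding those failures as a table. □

### 5.3 Discussion

| Analysis | Depth that suffices | Depth sometimes needed | Is the query provable? |
|---|---|---|---|
| $N$ values, $\ell=0$ | $N(N-1)\lceil\log_2N\rceil$ | $\binom{N-1}{2}$ | polynomial time, given tables |
| $k$-CFA, fixed heap depth, static calls | $n^{O(1)}$ | not studied | in EXPTIME |
| $k$-CFA, fixed heap depth, virtual calls | $2^{n^{O(1)}}$ | $2^{n^{\Omega(1)}}$ | EXPTIME-complete |
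| one unbounded allocation site (Theorem 5) | no computable bound | exceeds every computable bound | undecidable |

Table 1: Summary of the results.

The coarsening algorithms of [11] start from an abstraction that proves every provable query. In the first three rows, the cutoff supplies one for the infinite family. In the last row, no algorithm can supply one.

## 6. Related Work

Liang, Tripp and Naik [11] formulated the minimal abstraction problem and studied it for site-varying depths. Pruning [10], MaxSAT-guided refinement [22] and learned refinement [6] reach deeper abstractions. They do not give a stopping rule for the unbounded family. Van Horn and Mairson [21] determine the cost of higher-order $k$-CFA for a given $k$, whereas we quantify over $k$.

The closest classical result is due to Sharir and Pnueli [20]. For a finite lattice, they obtain the exact solution by discarding call strings longer than a bound quadratic in the lattice size. Khedker and Karkare [9] terminate call strings by comparing values. Mangal, Naik and Yang [12] relate unbounded call strings to summaries. These methods avoid identifying contexts that carry different values, while truncation does identify them. We know of no earlier cutoff for truncated call strings.

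Mathematically, a depth-$k$ solution is a labeling of a de Bruijn graph, or a definite automaton [14]. Van Gool and Marti [5] posed the question of whether some de Bruijn graph maps to a given labeled graph. We recall that later work with Sweering decides it by a synchronization condition together with a condition on periodic words, but we have not compared the resulting bounds. Salo and Törmä [18] decide a related question for sliding block codes. We therefore do not claim the bare decidability of such labeling problems as new. Our contribution is that closure under meets removes any condition on periodic words, which yields a nearly tight polynomial cutoff and a polynomial-time algorithm.

Several ingredients have known ancestors. Reducing synchronization to pairs goes back to Černý [3]. Proposition 1 follows the pattern of quadratic delay in local automata [2]. Using every offset of a block decomposition resembles Baker's shifting technique [1]. We also use the tractability of meet-closed constraints [8] and the description of majority-closed Boolean relations by two-literal clauses [19].

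Exact alias analysis is undecidable [15], and so is exact context-sensitive analysis of data dependence through structures [16]. These results leave room for a terminating analysis that is inexact but at least as precise as every finite $k$. Theorem 5 excludes it. Hunt [7] proved language-theoretic results in a similar spirit for separation by definite languages. Encoding two counters as a binary relation on a chain is folklore.

## 7. Conclusion

We asked how much context a query can need when no largest depth is imposed. With $N$ values per context and uniform rules, the answer is $N^2$ up to a logarithmic factor, and the limit of the hierarchy can be decided without building its contexts. Once a single allocation site can give its objects unboundedly long names, the answer is uncomputable. Two quantitative questions remain open: whether the logarithm in Theorem 1 is necessary, and how far the tower in Theorem 3 can be lowered.

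## A. Proofs

**Lemma 1.** *A same-type pair $(w,x),(w,x')$ of states of $W$ belongs to $R_{t+1}(W)$ exactly when there are tuples $(x,\bar y),(x',\bar y')\in\Delta_w$ such that, for every $s$, the states of type $(sw)[1..\ell]$ with values $y_s,y'_s$ form a pair in $R_t(W)$. Moreover, $R(W)=R_\tau(W)$ for $\tau=T\binom N2$.*

*Proof.* For one direction, restrict the two runs to the subtrees below the root. For the other, join the runs for the subtrees under new roots.

The sets $R_t(W)$ increase with $t$, and the recurrence shows that they are constant after their first repetition. They are symmetric and have the same diagonal. Each strict increase therefore adds one of at most $T\binom N2$ unordered pairs. □

**Lemma 2.** *If $W$ is forgetful and $R(W)=R_\tau(W)$, then depth $\ell+2K$ solves the system, where $K=\tau\lceil\log_2N\rceil$.*

*Proof.* We first claim that any set of at most $2^j$ states of one type in $W$ has runs in $W$ that all agree on strings of length at least $j\tau$. For $j=0$, this holds because every state of $W$ has a run in $W$.

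For $j>0$, divide the states into pairs, pairing a leftover state with itself. Follow merging runs for each pair down to length $\tau$. At each string of that length, the runs occupy at most $2^{j-1}$ states of $W$, all of one type. Continue below that string with the runs given by the induction hypothesis. This proves the claim.

We thus have runs $\rho_{w,x}$ in $W$, one for each $(w,x)\in W$, such that for $|v|=K$ the value $\rho_{w,x}(v)$ does not depend on $x$. Call it $z(w,v)$. If $K=0$, then $W$ has at most one state of each type, and any initial run in $W$ proves the lemma. Assume $K\ge1$.

For each $r\in\{0,\dots,K-1\}$, define an initial run $\sigma_r$ in $W$ as follows. On strings of length at most $r$, use a fixed initial run in $W$. Once $\sigma_r(u)$ is defined for a string with $|u|\equiv r\pmod K$, put
$$\sigma_r(vu)=\rho_{u[1..\ell],\,\sigma_r(u)}(v)\qquad(|v|\le K).$$
The pointwise meet $\sigma=\bigwedge_r\sigma_r$ is again an initial run.

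Let $|u|\ge\ell+2K$, and put $j=(|u|-r)\bmod K$. Write $u=vv'u'$ with $|v|=j$ and $|v'|=K$. Then $|u'|\equiv r\pmod K$, so
$$\sigma_r(u)=\rho_{(v'u')[1..\ell],\ z(u'[1..\ell],v')}(v).$$
The right side depends only on $j$ and $u[1..\ell+2K]$. As $r$ ranges over all residues, so does $j$. Hence $\sigma(u)$ depends only on $u[1..\ell+2K]$. A shorter string shares its truncation with no other string, so it needs no check. □

***Proof of Theorem 1.*** Assume 1, and let $\rho$ be an initial run such that $\rho(u)$ depends only on $u[1..k]$. Let $W$ be the set of states it visits. If two states of the same type are visited at $u$ and $u'$, the runs $v\mapsto\rho(vu)$ and $v\mapsto\rho(vu')$ lie in $W$ and agree whenever $|v|\ge k$. So $W$ is forgetful, which is 2. Lemmas 1 and 2 show that 2 implies 3, and 3 implies 1 trivially. □

***Proof of Theorem 2.*** We show that the loop maintains the following invariant, which holds initially:

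> $U$ is meet-closed, $D$ is downward closed, and every forgetful set $V$ satisfies $V\subseteq U$ and $D\subseteq{\downarrow}V$.

*Growing $D$.* We first show that the state $z$ exists. Since $\pi$ is feasible in $U$ but not in $U\cap D$, some state is outside $D$. Suppose that $\pi$ were feasible in $U\setminus{\uparrow}z$ for every $z\notin D$, and take the pointwise meet of the witnessing runs, or pairs of runs. The result witnesses $\pi$ and lies in $U$. It visits no $z\notin D$, since otherwise the witness for $z$ would visit ${\uparrow}z$. So $\pi$ would be feasible in $U\cap D$, a contradiction.

Now let $V$ be forgetful, and suppose that the chosen $z$ is not in ${\downarrow}V$. Then ${\downarrow}V$ avoids ${\uparrow}z$. If $\pi$ is the start task, it is feasible in $V\subseteq U\setminus{\uparrow}z$, contrary to the choice of $z$. If $\pi=(p,q)$, choose $p^*\ge p$ and $q^*\ge q$ in $V$. Take the meet of runs merging $(p^*,q^*)$ in $V$ with runs merging $(p,q)$ in $U$. The result merges $(p,q)$ in $U\cap{\downarrow}V\subseteq U\setminus{\uparrow}z$, again a contradiction. Hence ${\downarrow}z\subseteq{\downarrow}V$.

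*Shrinking $U$.* The relation $R(U)$ is meet-closed, so the least pair $(p',q')$ exists. It differs from $(p,q)$, so $p$ or $q$ is removed. The new $U$ is meet-closed, because each of the two implications is preserved by meets.

Let $V$ be forgetful and let $z\in V$ satisfy $z\ge p$. Choose $q^*\ge q$ in $V$. Then $(z,q^*)\in R(V)\subseteq R(U)$, which gives $z\ge p'$. The implication for $q$ is symmetric. So no state of $V$ is removed.

*The answer.* If LIMIT returns yes, then $U\cap D$ is forgetful. If a forgetful set $V$ exists, the start task is feasible in $U$, and every pair task has a pair $(p^*,q^*)\in R(U)$ above it. In that case LIMIT does not return no. Each iteration grows $D$ or shrinks $U$, so there are at most $2TN+1$ iterations. Correctness follows from Theorem 1.

*Running time.* One iteration tests feasibility in $O(TN)$ meet-closed sets $W$. The states that have a run in $W$ are found by repeatedly deleting states with no tuple of successors in the remaining set. This decides the start task and gives $R_0(W)$. Lemma 1 then gives $R(W)$ in polynomially many rounds.

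All intermediate sets and relations are meet-closed. Each test is therefore the satisfiability of a conjunction of explicit meet-closed tables, which takes polynomial time [8]. Indeed, one deletes unsupported values and tuples until nothing changes. If no variable loses all its values, assigning each variable the meet of its remaining values satisfies every table. □

***Proof of Theorem 3.*** Let $\mathbf a$ be minimal, with solution $\sigma$. The $|\Sigma|+1$ intervals $(M_i,M_{i+1}]$ for $0\le i\le|\Sigma|$ are disjoint, so one of them, say $(M,g(M)]$, contains no entry of $\mathbf a$. It suffices to show that no entry exceeds $g(M)$. Suppose that one does.

Let $\Sigma_0=\{s:\mathbf a_s\le M\}$, $\mathbf b=\min(\mathbf a,M)$ and $\mathbf a'=\min(\mathbf a,g(M))$. Then $\mathbf a'$ is strictly smaller than $\mathbf a$, and it equals $g(M)$ outside $\Sigma_0$. By (1),
$$\mathrm{ctx}_{\mathbf b}(u)=\mathrm{ctx}_{\mathbf b}(u[1..M])=\mathrm{ctx}_{\mathbf a}(u)[1..M]=\mathrm{ctx}_{\mathbf a'}(u)[1..M].\tag{3}$$
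In particular, the three abstractions give the same context to any string that begins with a site of $\Sigma_0$.

Define a system over $L$ with lookback $M$, initial set $\{\sigma([\,])\}$, and
$$\Delta'_w=\big\{(x,\bar y)\in\Delta_{\mathrm{ctx}_{\mathbf b}(w)[1..\ell]}:\ y_s=\sigma(\mathrm{ctx}_{\mathbf b}(sw))\text{ for all }s\in\Sigma_0\big\}.$$
These relations are meet-closed. By (3), $u\mapsto\sigma(\mathrm{ctx}_{\mathbf a}(u))$ is an initial run of the new system, and it depends only on the first $\max_s\mathbf a_s$ letters. Theorem 1 gives an initial run $\rho$ that depends only on the first $g(M)$ letters.

Let $c$ be a context of $\mathbf a'$, and let $e=\mathrm{ext}(s,c)$ under $\mathbf a'$. We claim that $\rho(e)=\rho(sc)$.

- If $s\notin\Sigma_0$, then $e=(sc)[1..g(M)]$, and the claim holds.
- If $s\in\Sigma_0$, then $e=\mathrm{ctx}_{\mathbf b}(sc)$, so $\rho(sc)=\sigma(e)$. When $e$ is empty, $\rho(e)=\sigma(e)$ by the initial condition. Otherwise $e$ begins with $s$, so $\rho(e)=\sigma(\mathrm{ctx}_{\mathbf b}(e))=\sigma(e)$ by (2).

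Also, (2) and (3) give $\mathrm{ctx}_{\mathbf b}(c[1..M])[1..\ell]=c[1..\ell]$. The restriction of $\rho$ to the contexts of $\mathbf a'$ therefore satisfies Definition 1 for the original system. This contradicts minimality.

Finally, whether a given abstraction solves the system is a finite check. Testing all abstractions within the bound lists the minimal ones. □

***Proof of Theorem 4.*** For item 3, apply Theorem 3 to Example 2 for each of the finitely many choices of allocation depths. For the upper bounds, monotonicity lets us assume allocation depth $\ell+1$ and a uniform call depth $k\ge\ell$. The numbers of types, objects and facts are $n^{O(\ell)}$.

*Virtual calls: upper bounds.* Example 2 has $N=2^{n^{O(\ell)}}$. Each $\Delta_w$ is a conjunction of one table on $x$ and one table on each pair $(x,y_s)$. Theorem 1 gives the depth bound, and Theorem 2 gives membership in EXPTIME.

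*Static calls.* Suppose that depth $k$ proves the query, and fix the shared facts to those it computes. Let $d$ be the number of (local variable, object) pairs. Take $L=\{\bot\}\cup\{0,1\}^d$, where the new least element $\bot$ marks an unreachable context.

A reachable context of type $w$ runs exactly the targets of its newest site, or `main` if $w$ is empty. Call the sites in those methods *active* for $w$. Let $\Delta_w$ contain every tuple with $x=\bot$. For $x\ne\bot$, it imposes the rules of those methods, requires $y_s\ne\bot$ at active sites, and leaves the other $y_s$ free. Let $L_0$ consist of the values other than $\bot$ that satisfy the query.

With the shared facts fixed, every rule is a Horn clause with at most two literals. Copies, loads, arguments and returns are implications. Allocations and accesses to globals are unit clauses. A store forbids each pair of facts that would create a heap edge outside the fixed heap. Depth $k$ solves this system, and any depth at least $\ell$ that solves it proves the query.

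We *trim* a run by setting it to $\bot$ at every string that is built using an inactive site. The result is still a run. Trimmed runs from non-$\bot$ states of one type are non-$\bot$ on the same strings. Their bitwise majority is a trimmed run, because majority preserves two-literal clauses.

Let $\rho$ be the initial run given by depth $k$. For each type, let $W$ contain $\bot$ and the closure under majority of the other values that $\rho$ takes at that type. Every non-$\bot$ state of $W$ has a run in $W$ obtained by taking majorities of trimmed subruns of $\rho$. For a fixed type, all these runs agree on strings of length at least $k$, since the majority of three equal values is that value. A state with value $\bot$ has the all-$\bot$ run, and it merges within one step with any state of its type by copying a run below the root. So $W$ is forgetful.

For each type, the non-$\bot$ pairs in $R_t(W)$ form a subset of $\{0,1\}^{2d}$. This subset is closed under majority, as one sees by trimming the witnesses and taking their majority. Such a set is determined by the clauses of at most two literals that it satisfies [19]. There are $O(d^2)$ such clauses, so the set can grow strictly only $O(d^2)$ times. By Lemma 1, $R(W)=R_\tau(W)$ for some $\tau=O(Td^2)$. Lemma 2 then gives depth $\ell+O(Td^3)=n^{O(\ell)}$.

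*Virtual calls: lower bounds.* Let `main` allocate a token object and store it in a global. A variable is *true* if it points to the token and *false* if it points to nothing. Two copies into the same variable compute a disjunction. The virtual call `z = x.pass(y)`, where `pass` returns its argument, computes a conjunction. More generally, a call with receiver `x` takes place only if `x` is true. By carrying each bit together with its complement, a method can evaluate any Boolean circuit and guard calls by the results.

In the untruncated analysis, each context other than $[\,]$ has one caller, so these computations are exact. If that analysis reaches finitely many contexts, it coincides with the analysis at a large finite depth. Any alias it reports is reported under every abstraction, by Section 2.2.

For the depth bound, write a method `down` that takes an $m$-bit counter and a pointer `x`. It returns `isZero.pass(x)` and also `nonZero.down(counter-1, x)`, where the two guards are computed from the counter. Let `main` call it from two sites with the counter $2^m-1$ and with differently allocated objects `u1` and `u2`. Call the results `r1` and `r2`. The program has size polynomial in $m$.

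The untruncated analysis is finite and proves the query (`r1`, `u2`). The two final calls that pass `x` agree on their $2^m$ newest sites. If all call depths are at most $2^m$, these calls share a context. The object of `u2` then returns along the first chain of calls to `r1`, and the query is not proven.

For hardness, every language in EXPTIME is decided by an alternating polynomial-space machine with binary branching, all of whose branches halt [4]. Write a method that receives a configuration, computes its two successors, and calls itself on them under the guard that the configuration is not halting. It returns the conjunction or the disjunction of the two results, according to the control state, or true in an accepting configuration. Let `main` call it on the initial configuration.

The untruncated analysis is finite, and the result points to the token exactly when the machine accepts. The query consisting of the result and the token is therefore provable exactly when the machine rejects. Since EXPTIME is closed under complement, provability is EXPTIME-hard. □
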